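# A SHORT PROOF OF MARCOTTE'S DESCENT THEOREM FOR MONOTONE VARIATIONAL INEQUALITIES, WITH APPLICATION TO HIS GAP-MINIMIZING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a continuously differentiable monotone mapping on a compact convex set, Marcotte proved that the gap function has, at every nonsolution, a feasible direction along which its derivative is at most minus the gap. We derive this from a one-line inequality, obtained by shrinking the feasible set towards the current point. When the Jacobian is Lipschitzian and the step parameter is small, one further estimate proves convergence of his algorithm, on any compact convex set. The acceptance test must carry a factor $\sigma<1$, as an example shows.

**Key words:** variational inequalities, gap function, monotone mappings, nondifferentiable optimization.

## INTRODUCTION

A monotone variational inequality can be solved by descent on its gap function $g$, although $g$ is in general neither convex nor differentiable. Marcotte [8] established this in two parts: a descent theorem (his Proposition 2.1) and the convergence of an algorithm built on it (his Proposition 4.1). We reprove both, under the same numbers.

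The proof of the descent theorem in [8] first computes the directional derivative of $g$ by Danskin's formula [2]. It then finds a direction by a Gram matrix argument and linear programming duality, and treats nonpolyhedral sets by approximation. The shortest variant we know takes the direction from a linearized variational inequality, in the spirit of the Newton method of Marcotte and Dussault [9]. It needs an existence theorem, Danskin's formula and semidefiniteness of the Jacobian.

Our proof of the descent theorem keeps only the first of these three ingredients, and proves it from Banach's contraction principle. We do not linearize. If $z$ solves the original problem on the feasible set shrunk towards $x$ by a factor $t$, the definition of monotonicity gives
$$g(z)\le(1-t)\,g(x).$$
The theorem follows as $t\to0$, without a formula for the derivative of $g$, a duality argument or a separate nonpolyhedral case.

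The idea has precedents. Doikov and Nesterov [3] use shrunken feasible sets in convex minimization. The point $z$ is also an implicit Euler step for the best response dynamics, along which the gap decays exponentially: see Hofbauer and Sandholm [5] and the account in Hough [6, Lemma 2]. For matrix games, Abernethy, Lai and Wibisono [1, Appendix B] remark that the implicit step decreases the duality gap. We have not seen it used to prove Marcotte's theorem. The convergence theorem of [6] concerns a different method, the Frank–Wolfe iteration with prescribed stepsizes.

The sections cover:

1. Notation and assumptions.
2. The descent theorem.
3. The algorithm, and a necessary correction to its printed test.
4. Its convergence.
5. The choice of its step parameter.

## 1. FORMULATION OF THE PROBLEM

Let $\Phi\subset R^n$ be nonempty, compact and convex, with diameter $S$. Throughout, $F:\Phi\to R^n$ is continuously differentiable and **monotone**:
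$$(x-y)^T(F(x)-F(y))\ge0\qquad\forall\,x,y\in\Phi .$$
Let $L$ bound the operator norm of the Jacobian $\nabla F$ on $\Phi$, so that $F$ is $L$-Lipschitzian.

**Definition 1.1.** For $x\in\Phi$, put
$$g(x)=\max_{y\in\Phi}\,(x-y)^TF(x),\qquad \Gamma(x)=\arg\min_{y\in\Phi}\,y^TF(x).$$
The function $g\ge0$ is the *gap function*. Its zeros are the solutions of the variational inequality, or *equilibrium points*.

The set $\Gamma(x)$ is compact and convex, and $g(x)=(x-y)^TF(x)$ for $y\in\Gamma(x)$. The function $g$ is Lipschitzian, being a maximum of functions with the common Lipschitz constant $\Lambda=LS+\max_\Phi\|F\|$.

For $d\in\Phi-x$, the directional derivative
$$g'(x;d)=\lim_{t\downarrow0}\frac{g(x+td)-g(x)}{t}$$
exists. Indeed, $(x+td-y)^TF(x+td)$ is affine in $t$ up to an error $o(t)$ that is uniform in $y\in\Phi$. Hence $g(x+td)$ differs by $o(t)$ from a finite convex function of $t\in R$, which has a right derivative at $0$.

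Besides the contraction principle, we use two textbook facts.

- The projection $P$ onto a nonempty closed convex set $C$ is nonexpansive, and $(y-Pw)^T(Pw-w)\ge0$ for all $y\in C$.
- (Minkowski–Carathéodory [10, §§17–18].) Each point of a compact convex set in $R^n$ is a convex combination of at most $n+1$ of its extreme points.

## 2. PROPERTIES OF THE GAP FUNCTION

The first lemma is essentially a special case of the existence theorem of Hartman and Stampacchia [4]. We prove it by the classical method of regularization and contraction (Lions and Stampacchia [7]).

**Lemma 2.1.** Let $H:\Phi\to R^n$ be monotone and Lipschitzian, let $x\in\Phi$, and let $C\subseteq\Phi$ be nonempty, compact and convex. Then some $c\in C$ satisfies
$$(x-y)^TH(c)\;\le\;(x-c)^TH(c)\;\le\;(x-c)^TH(x)\qquad\forall\,y\in C. \tag{2.1}$$

**Proof.** Rescale $H$ to be $1$-Lipschitzian. For $r>0$, monotonicity gives
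$$\|v-w-r(H(v)-H(w))\|^2\le(1+r^2)\|v-w\|^2 .$$
So $v\mapsto P\big((v-rH(v))/(1+r^2)\big)$ is a contraction of $C$. Its fixed point $c_r$ satisfies $(y-c_r)^T(H(c_r)+rc_r)\ge0$ for all $y\in C$. A cluster point $c$ of $c_r$ as $r\downarrow0$ therefore satisfies the first inequality. The second is monotonicity. □

**Lemma 2.2.** For $x\in\Phi$ and $0<t<1$ there is $c_t\in\Phi$ such that $z_t=x+t(c_t-x)$ satisfies
$$c_t\in\Gamma(z_t)\qquad\text{and}\qquad g(z_t)\le(1-t)\,g(x).$$

**Proof.** Take $c_t$ from Lemma 2.1, with $C=\Phi$ and the monotone mapping $H(v)=F(x+t(v-x))$. The first inequality of (2.1) says that $c_t\in\Gamma(z_t)$. Since $z_t-c_t=(1-t)(x-c_t)$, the second gives
$$g(z_t)=(1-t)(x-c_t)^TF(z_t)\le(1-t)(x-c_t)^TF(x)\le(1-t)\,g(x).\qquad\square$$

**Proposition 2.1 (descent theorem).** If $x\in\Phi$ is not an equilibrium point, there is a convex combination $c=\sum_{i=1}^m\lambda_iu^i$ of extreme points of $\Gamma(x)$ such that:

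i) $d=c-x$ is a feasible direction of descent for $g$ at $x$;

ii) $g'(x;d/\|d\|)\le-g(x)/\|d\|$;

iii) $m\le n+1$.

**Proof.** Let $t\downarrow0$ along a sequence on which $c_t$ converges to a point $c$, and put $d=c-x$. Since $z_t\to x$ and $c_t\in\Gamma(z_t)$, continuity of $F$ gives $c\in\Gamma(x)$. Along this sequence,
$$g(x+td)\le g(z_t)+\Lambda t\|c-c_t\|\le(1-t)\,g(x)+o(t).$$
Thus $g'(x;d)\le-g(x)<0$. This gives $d\ne0$, i) and ii). The Minkowski–Carathéodory theorem, applied to $c\in\Gamma(x)$, gives the representation with iii). □

**Remark.** Differentiability of $F$ served only to make $F$ Lipschitzian and to ensure that $g'(x;d)$ exists. For a monotone Lipschitzian $F$, the same proof gives the proposition with $\liminf$ in place of $\lim$ in the definition of $g'$.

## 3. THE GAP-MINIMIZING ALGORITHM

Let $LP(z)$ denote any point of $\Gamma(z)$; in [8] it is an extreme point. The following is Algorithm 2 of [8], with an explicit factor $\sigma$ in its test.

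**Algorithm.** Choose $x^1\in\Phi$, $\varepsilon\ge0$, $\sigma\in(0,1]$ and $\alpha>0$ with $\alpha g(x^1)\le1$. Iteration $k=1,2,\dots$ runs as follows.

1. Set $x\leftarrow x^k$ and $g_k\leftarrow g(x)$. Stop if $g_k\le\varepsilon$. Otherwise set $t\leftarrow\alpha g_k$, $A\leftarrow\nabla F(x)$, $z^0\leftarrow x$ and $m\leftarrow1$.

2. Set $u^m\leftarrow LP(z^{m-1})$, and let $c^m$ solve the linear program
$$\max_{c\,\in\,\mathrm{conv}\{u^1,\dots,u^m\}}\ \ \min_{i\le m}\ (u^i-x)^TA(c-x). \tag{3.1}$$

3. Set $z^m\leftarrow x+t(c^m-x)$. If $g(z^m)>(1-\sigma t)g_k$, reject $z^m$, set $m\leftarrow m+1$ and go to 2.

4. Search from $x$ along $c^m-x$ for a point $x^{k+1}\in\Phi$ with
$$g(x^{k+1})\le(1-\sigma\alpha g_k)\,g_k . \tag{3.2}$$
The point $z^m$ qualifies, and so does the result of an exact line search.

Since $g_k$ decreases, we always have $0<t\le1$, and the trial points are feasible. Written in the weights of $c$, problem (3.1) is the program (3.5) of [8].

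The test printed in [8] has $\sigma=1$, so that one constant governs both the trial step and the required decrease. The proof of Lemma 4.2 there, however, uses two constants, $\alpha_2$ and $\alpha_2/(6S)$. The distinction is necessary.

**Example 3.1.** Take $\sigma=1$, $\Phi=[-1,1]\times[0,1]$ and $F(x)=(x_1,1)$, so that $g(x)=x_1^2+|x_1|+x_2$. Given any $\alpha\in(0,1)$, start at $x=(a,1)$, where $0<a<\alpha/2$ is so small that $t=\alpha g(x)<1$. Every point $(b,1-t)$ with $|b|\ge a$ fails the test.

We get $u^1=(-1,0)$ and $z^1=((1-t)a-t,\,1-t)$. Since $t>2a$, this point is rejected and $u^2=(1,0)$. For $c=(s,0)$, the objective of (3.1) is the smaller of the two numbers $(\pm1-a)(s-a)$, which is negative unless $s=a$. Hence $z^2=(a,1-t)$. It is rejected, $u^3=u^1$, and the same trial point recurs forever.

We therefore prove convergence for every $\sigma<1$.

## 4. CONVERGENCE ANALYSIS

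From now on, $\nabla F$ is $M$-Lipschitzian on $\Phi$, and
$$K=2LS^2+\tfrac12MS^3 .$$
This covers the setting of [8], where $F$ is twice continuously differentiable and $\Phi$ is a polytope. The next lemma is an approximate form of Lemma 2.2. It applies as soon as step 2 repeats, or nearly repeats, an earlier point.

**Lemma 4.1.** If, during iteration $k$, $\|u^{m+1}-u^p\|\le tS$ for some $p\le m$, then
$$g(z^m)\le(1-t)\,g_k+Kt^2 .$$

**Proof.** Write $z=z^m$, $c=c^m$ and $y=u^{m+1}\in\Gamma(z)$. Then
$$g(z)=(1-t)\,(x-y)^TF(z)+t\,(c-y)^TF(z). \tag{4.1}$$
(A similar splitting is used for the Frank–Wolfe step in [6, Theorem 13].)

*First term.* The mapping $H(v)=A(v-x)$ is monotone on $\Phi$, being the limit as $s\downarrow0$ of the monotone mappings $(F(x+s(v-x))-F(x))/s$. As $H(x)=0$, Lemma 2.1 with $C=\mathrm{conv}\{u^1,\dots,u^m\}$ shows that the value of (3.1) is nonnegative. Hence $(x-u^p)^TA(c-x)\le0$, and so $(x-y)^TA(c-x)\le LS^2t$. By Taylor's formula,
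$$(x-y)^TF(z)\le(x-y)^TF(x)+t\,(x-y)^TA(c-x)+\tfrac12MS^3t^2\le g_k+\big(LS^2+\tfrac12MS^3\big)t^2 .$$

*Second term.* For $i\le m$ we have $u^i\in\Gamma(z^{i-1})$, and both $z$ and $z^{i-1}$ lie in the set $x+t(\Phi-x)$, of diameter $tS$. Thus
$$(u^i-y)^TF(z)\le(u^i-y)^T\big(F(z)-F(z^{i-1})\big)\le LS^2t .$$
Since $c$ is a convex combination of these $u^i$, we get $(c-y)^TF(z)\le LS^2t$.

Substituting both bounds in (4.1) gives the result. □

**Proposition 4.1.** Let $F$ be monotone, with $M$-Lipschitzian Jacobian, on the compact convex set $\Phi$. Let $0<\sigma<1$, and let $\alpha>0$ satisfy $\alpha g(x^1)\le1$ and $\alpha K\le1-\sigma$. Then:

i) every iteration ends after finitely many trials;

ii) the gaps decrease strictly, and $g_k\le1/(\sigma\alpha k)$;

iii) if $\varepsilon>0$, the algorithm stops. If $\varepsilon=0$, either it stops at an equilibrium point, or all cluster points of $\{x^k\}$ are equilibrium points.

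**Proof.** Suppose that iteration $k$ rejects every trial point. Since $\Phi$ is compact and $tS>0$, we have $\|u^{m+1}-u^p\|\le tS$ for some $p\le m$. As $Kt=\alpha Kg_k\le(1-\sigma)g_k$, Lemma 4.1 gives $g(z^m)\le(1-\sigma t)g_k$. This contradicts the rejection of $z^m$ and proves i).

By (3.2), the gaps decrease strictly, and $1/g_{k+1}\ge1/g_k+\sigma\alpha$ as long as they are positive. Together with $\alpha g_1\le1$, this proves ii). Point iii) follows from ii) and the continuity of $g$. □

**Remark.** The last paragraph of the proof uses only (3.2). So the conclusion on cluster points also holds for the printed test $\sigma=1$, whenever that version produces an infinite sequence $\{x^k\}$.

## 5. IMPLEMENTATION CONSIDERATIONS

For $\sigma<1$, any $\alpha>0$ with $\alpha\max_\Phi g\le1$ and $\alpha K\le1-\sigma$ works for all starting points. The bound in Proposition 4.1 counts iterations, each of which may solve several linear programs.

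The constant $K$ need not be known. Start with $\alpha g(x^1)\le1$. Whenever a rejection is followed by a point $u^{m+1}$ within $tS$ of an earlier $u^p$, halve $\alpha$ and restart the iteration. By Lemma 4.1 this can happen only while $\alpha K>1-\sigma$, hence only finitely often. By compactness, every attempt ends in an acceptance or a halving. Thus (3.2) eventually holds with a fixed $\alpha>0$, and conclusion iii) of Proposition 4.1 remains valid.

## REFERENCES

[1] ABERNETHY, J., LAI, K.A., WIBISONO, A. (2019), Fast convergence of fictitious play for diagonal payoff matrices. arXiv:1911.08418.

[2] DANSKIN, J.M. (1966), The theory of max-min, with applications. SIAM Journal on Applied Mathematics 14.

[3] DOIKOV, N., NESTEROV, Y. (2020), Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894.

[4] HARTMAN, P., STAMPACCHIA, G. (1966), On some non-linear elliptic differential-functional equations. Acta Mathematica 115.

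[5] HOFBAUER, J., SANDHOLM, W.H. (2009), Stable games and their dynamics. Journal of Economic Theory 144.

[6] HOUGH, M. (2026), Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

[7] LIONS, J.-L., STAMPACCHIA, G. (1967), Variational inequalities. Communications on Pure and Applied Mathematics 20.

[8] MARCOTTE, P. (1983), A new algorithm for solving variational inequalities over polyhedra, with application to the traffic assignment problem. Publication #316, Centre de recherche sur les transports, Université de Montréal.

[9] MARCOTTE, P., DUSSAULT, J.-P. (1987), A note on a globally convergent Newton method for solving monotone variational inequalities. Operations Research Letters 6, 1.

[10] ROCKAFELLAR, R.T. (1970), Convex Analysis. Princeton University Press.
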